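# The Price of Free Exploration: How Much Regret Do Free Arms Cost in Cooperative Multi-agent Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative bandits with heterogeneous rewards, an arm is *free* if it is optimal for some agent. Wang et al. [2023] showed that free arms add nothing to the $\log T$ term of the regret. With $M$ agents and $K$ arms, their upper bound is four times the asymptotic lower bound, plus a constant of order $M^2K^2(K+\Delta^{-2})$, where $\Delta$ is a minimum gap. We give an anytime algorithm that removes the factor four. When all arms are free, its regret is $O(K\log(eM/K)/\Delta+MK)$ at every horizon. The first term is optimal for $M\ge2K$, even among centralized policies. More generally, for small gaps we determine the minimax regret up to universal constants for any number of free arms, and for any profile of gaps when all arms are free. The algorithm never transmits the agent-specific means and uses polylogarithmically many broadcasts in $T$.

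## 1 INTRODUCTION

We study the multi-agent bandit model with heterogeneous rewards (MA2B-HR) of Wang et al. [2023]. A mean reward is the sum of an unknown arm-specific part and a privately known agent-specific part. Agents may therefore prefer different arms, and one agent's exploitation can serve as another's exploration.

Let $\bar\Delta(k)$ be the smallest gap of arm $k$ over all agents, let $b$ bound all gaps, and let $\sigma^2$ be the noise variance proxy. For Gaussian rewards, Wang et al. [2023, Theorem 4.1] prove that consistent policies satisfy
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge c^*:=\sum_{k:\bar\Delta(k)>0}\frac{2\sigma^2}{\bar\Delta(k)}.$$
Their main result, Theorem 4.3, bounds the regret of their algorithm FreeExp by
$$4\sum_{k:\bar\Delta(k)>0}\frac{2\sigma^2(\log T+4\log\log T)}{\bar\Delta(k)-2\delta}+7bM^2K^2(4K+\delta^{-2}).\tag{1}$$
Here $\delta$ is less than a quarter of the smallest difference between two means of one agent. We quote the prefactor obtained at the end of the proof of their Lemma C.8.

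Free samples arrive gradually, and only after an agent has found its best arm. Meanwhile the other agents pay. This cost is hidden in the last term of (1), and the asymptotic lower bound says nothing about it. Our aim is to determine it.

### 1.1 CONTRIBUTIONS

**A sharper upper bound.** Let $\Delta_{\min}$ be the smallest positive gap. When each agent has a unique optimal arm, our algorithm satisfies, for a universal constant $C$,
$$R_T\le c^*\big(\log T+C\sqrt{\log T}\big)+\frac{C\sigma^2K\log(eM)}{\Delta_{\min}}+CMKb.\tag{2}$$
Theorem 4.2 gives a finer arm-by-arm bound and allows ties. The same algorithm has regret $O(\sigma\sqrt{KMT}+MKb)$ and uses at most $3MK\log^2(eMT)$ broadcasts.

**A matching lower bound.** Suppose that $F$ arms are free, each is optimal for at least $f$ agents, and $M\ge2fF$. Suppose also that positive gaps are at least $\Delta$ and that $u=MT\Delta^2/(K\sigma^2)\ge1$. For small gaps, the minimax regret is
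$$\Theta\left(\frac{\sigma^2}{\Delta}\left[(K-F)\log(e+u)+F\log\Big(e+\min\Big\{u,\frac{M}{fF}\Big\}\Big)\right]\right).\tag{3}$$
Our algorithm attains it without knowing $F$, $f$, $\Delta$ or $T$. Thus a free arm is as costly as any other arm until $u\approx M/(fF)$, after which its cost stops growing.

Appendix A compares these results with earlier work.

## 2 MODEL

Agent $i\in\{1,\dots,M\}$ has a nonempty arm set $\mathcal K^{(i)}\subseteq\{1,\dots,K\}$, and every arm belongs to some agent. In each round, all agents simultaneously pull one arm each. A pull of $k$ by $i$ returns
$$\omega^{(i)}(k)=\mu(k)+\nu^{(i)}(k)$$
plus independent, centered, $\sigma$-sub-Gaussian noise, whose law may depend on $(i,k)$. In the notation of Wang et al., $\sigma^2=\sigma_1^2+\sigma_2^2$. The vector $\mu$ is unknown, while agent $i$ knows $\nu^{(i)}$. Agents may broadcast to all others between rounds.

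Fix an optimal arm $k_*^{(i)}$ for each agent, and let $\Delta^{(i)}(k)=\omega^{(i)}(k_*^{(i)})-\omega^{(i)}(k)\le b$. If $J_t^{(i)}$ is the arm pulled by $i$ in round $t$, the regret is
$$R_T=\mathbb E\sum_{t\le T}\sum_i\Delta^{(i)}(J_t^{(i)}).$$

Let $\bar\Delta(k)=\min_{i:k\in\mathcal K^{(i)}}\Delta^{(i)}(k)$. We call the agents attaining this minimum the *owners* of $k$. The free arms form the set $\mathcal K^{\rm fr}=\{k:\bar\Delta(k)=0\}$, of size $F$. Two quantities describe them.

- The *gap profile* $d_1\le\dots\le d_F$ lists the smallest positive gap of each free arm, in increasing order. An arm with no positive gap has the value $\infty$ and is omitted from all sums.
- The *supply* is
$$f=\min_{\emptyset\ne A\subseteq\mathcal K^{\rm fr}}\frac{\#\{\text{agents owning some arm in }A\}}{|A|}.$$
If optimal arms are unique, then $f\ge1$ is the least number of owners of a free arm.

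We write $\ell(u)=\log(e+u)$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\Theta$ involve only universal constants.

## 3 ALGORITHM

The algorithm takes a function $\rho:(0,\infty)\to[1,\infty)$ satisfying
$$\rho(x)\le\rho(cx)\le c^{3/2}\rho(x)\qquad\text{for all }c\ge1.$$
**The default choice is $\rho\equiv K$.** Define
$$u_t(x)=\frac{Mtx^2}{\sigma^2\rho(x)},\qquad \ell_t(x)=\ell(u_t(x)),\qquad \eta_t=\frac1{\log(eMt)},$$
$$\beta(u)=1+\sqrt{2\log(1+u)},\qquad B_t(n)=\frac{\sigma}{\sqrt n}\,\beta\big(u_t(\sigma/\sqrt n)\big).$$

All agents track the number $n_t(k)$ and the average $\hat\mu_t(k)$ of the published samples of arm $k$, with $n_0(k)=0$. Each agent also keeps one buffer per arm.

**Algorithm 1 (agent $i$, round $t$).**

1. For each nonempty buffer $k$ of size at least $\eta_tn_{t-1}(k)/M$, broadcast $k$, the size and the sum of the buffer. Then empty it.
2. Use all broadcasts to compute $n_t$ and $\hat\mu_t$.
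3. Pull an arm $k\in\mathcal K^{(i)}$ maximizing $\hat\mu_t(k)+\nu^{(i)}(k)+B_t(n_t(k))$. This index is $+\infty$ if $n_t(k)=0$. Ties are broken by a fixed rule.
4. Subtract $\nu^{(i)}(k)$ from the reward and put the result in buffer $k$.

## 4 THEORETICAL RESULTS

### 4.1 REGRET LOWER BOUND

**Theorem 4.1 (Regret lower bound).** *Let $F,f\ge1$, $K\ge\max\{F,2\}$ and $M\ge2fF$ be integers. Fix any policy, which may be centralized and may know everything except $\mu$. In each case below there is an instance with $\mathcal N(0,\sigma^2)$ noise, unique optimal arms, exactly $F$ free arms, supply at least $f$, and the stated properties.*

*(a) Let $F\ge2$, $0<a_1\le\dots\le a_F\le\sigma/\sqrt f$ and $MTa_1^2\ge K\sigma^2$. Then $d_r\ge a_r$ for all $r$, all positive gaps lie in $[a_1,a_F]$, and*
$$R_T\gtrsim\sum_{r=1}^F\frac{\sigma^2}{a_r}\,\ell\Big(\min\Big\{\frac M{fr},\frac{MTa_r^2}{K\sigma^2}\Big\}\Big).$$

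*(b) Let $K>F$, $\Delta>0$ and $MT\Delta^2\ge K\sigma^2$. Then all positive gaps lie in $\{\Delta,2\Delta\}$, and*
$$R_T\gtrsim\frac{\sigma^2(K-F)}{\Delta}\,\ell\Big(\frac{MT\Delta^2}{K\sigma^2}\Big).$$

### 4.2 REGRET UPPER BOUND

**Theorem 4.2 (Regret upper bound).** *For $k\notin\mathcal K^{\rm fr}$, let $\lambda_k=\ell_T(\bar\Delta(k))$. On every instance and for every $T$, Algorithm 1 satisfies*
$$\begin{aligned}R_T\le{}&\sum_{k\notin\mathcal K^{\rm fr}}\frac{\sigma^2}{\bar\Delta(k)}\left[2\lambda_k+C\sqrt{\lambda_k}+C\min\Big\{\lambda_k,\ \ell\Big(\frac{MK}{\rho(\bar\Delta(k))}\Big)\Big\}\right]\\&+C\sum_{r=1}^F\frac{\sigma^2}{d_r}\min\Big\{\ell_T(d_r),\ \ell\Big(\frac{MK}{\rho(d_r)fr}\Big)\Big\}+C\sigma^2\int_{\Delta_{\min}}^\infty\frac{\rho(x)}{x^2}\,dx+CMKb.\end{aligned}$$
*It makes at most $3MK\log^2(eMT)$ broadcasts.*

**Corollary 4.3 (Default tuning).** *With $\rho\equiv K$, Algorithm 1 has all of the following properties.*

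*(a) $\limsup_T R_T/\log T\le c^*$. If $f\ge1$, then (2) holds.*

*(b) If all arms are free, then*
$$\sup_TR_T\lesssim\frac{\sigma^2K}{\Delta_{\min}}\,\ell\Big(\frac M{fK}\Big)+MKb.$$

*(c) $R_T\lesssim\sigma\sqrt{KMT}+MKb$.*

### 4.3 OPTIMALITY

**Corollary 4.4 (Minimax regret).** *Take $M,K,F,f$ as in Theorem 4.1. Consider the instances with exactly $F$ free arms, supply at least $f$, and gaps at most $b$.*

*(a) Let $2\Delta\le b\le\sigma^2/(M\Delta)$ and $u=MT\Delta^2/(K\sigma^2)\ge1$. The minimax regret over those instances with $\Delta_{\min}\ge\Delta$ is (3). This rate is attained with $\rho\equiv K$.*

*(b) Let $F=K$, $0<a_1\le\dots\le a_K\le b\le\sigma^2/(Ma_K)$ and $T\ge K\sigma^2/(fa_1^2)$. The minimax regret over those instances with $d_r\ge a_r$ for all $r$ is*
$$\Theta\Big(\sum_{r=1}^K\frac{\sigma^2}{a_r}\,\ell\Big(\frac M{fr}\Big)\Big).$$
*This rate is attained with $\rho(x)=\max\{1,\sum_r\min\{1,(x/a_r)^{3/2}\}\}$. If $M\ge fK^2$, it is also attained with $\rho\equiv1$.*

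## 5 CONCLUSION

For small gaps, the worst-case cost of a free arm is of order $\sigma^2/\Delta$ times the logarithm of $M/(fF)$. One anytime algorithm achieves this together with the optimal coefficient of $\log T$.

Two questions remain open here. We do not claim that the additive term $MKb$ is optimal, and it is the reason for the small-gap conditions in Corollary 4.4. Also, when $M<fK^2$, the tuning in Corollary 4.4(b) uses the profile, and we do not know whether this is necessary.

## A RELATED WORKS

Our starting point is Wang et al. [2023], who introduced the model and its free exploration mechanism. They build on Yang et al. [2022], where agents differ in their arm sets but share the arm means. Wang et al. handle the agent-dependent cost of an arm by Abel summation over sorted gaps. Our integration over gap levels is a continuous form of that step.

The optimal asymptotic constant is known in neighboring models. Baek and Farias [2021] show that KL-UCB attains it in grouped bandits, which have no agent-specific means. They also show that the cheapest group does almost all of the exploration. Lemmas C.5 and C.6 make this phenomenon quantitative in finite time. Hao et al. [2020] and Tirinzoni et al. [2020] give asymptotically optimal centralized algorithms for linear contextual bandits. These asymptotic results do not identify the optimal horizon-independent cost.

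Sakulkar and Krishnamachari [2016] prove that an arm which is optimal in some context has bounded cost. Their bound on its number of costly pulls is polynomial in $K$ and in the inverse context probabilities.

Degenne et al. [2018] study one learner who receives extra observations at an exogenous rate $\epsilon$. They identify the $\log(1/\epsilon)/\Delta$ scaling, with upper bounds that also contain logarithms of inverse gaps. The ratio $fF/M$ plays the role of $\epsilon$ here, but our free samples come from agents who are still learning. We borrow their idea of proving a lower bound at an intermediate time and extending it by monotonicity of the regret. Theorem 4.1(b) is the standard finite-time bandit argument, included for completeness.

Our bonus belongs to the family of Lai [1987], MOSS [Audibert and Bubeck, 2009], anytime MOSS [Degenne and Perchet, 2016] and kl-UCB++ [Ménard and Garivier, 2017]. The scale-dependent $\rho$ is inspired by Lattimore [2018]. Communicating after sufficient growth in information is a known device, used for example by Wang et al. [2020].

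## B ADDITIONAL DISCUSSION ON MODEL

The analysis uses one structural property of MA2B-HR. The index error
$$\xi_t(k)=\hat\mu_t(k)-\mu(k)+B_t(n_t(k)),$$
taken to be $+\infty$ when $n_t(k)=0$, is the same for all agents. If agent $i$ pulls $J$ in round $t$, then
$$\xi_t(J)-\Delta^{(i)}(J)\ge\xi_t(k)-\Delta^{(i)}(k)\qquad\text{for all }k\in\mathcal K^{(i)}.\tag{4}$$
Hence, whenever $\xi_t(k)>\bar\Delta(k)+x$, every owner of $k$ pulls *some* arm with index error above $x$. All agents together can make only a limited number of such pulls. We charge the waiting times of all arms to this one budget, instead of bounding each owner's learning time separately. This is what produces $\log(M/K)$, with no factor $\log(1/\Delta)$.

## C PROOFS

By rescaling, we assume $\sigma=1$.

### C.1 PRELIMINARY LEMMAS

We use three standard facts [Lattimore and Szepesvári, 2020].

- *Ville's inequality.* A nonnegative supermartingale starting at $1$ ever reaches $z$ with probability at most $1/z$.
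- *Divergence decomposition.* Suppose two unit-variance Gaussian instances differ only by a shift $s$ in the mean of one arm. Then the laws $P,Q$ of the history satisfy $\mathrm{KL}(P,Q)=\frac{s^2}2\mathbb E_P[\text{pulls of that arm}]$.
- *Bretagnolle–Huber inequality.* For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

For $c\ge1$, the definitions give
$$\sqrt c\,u_t(x)\le u_t(cx)\le c^2u_t(x),\qquad \ell(cu)\le\ell(u)+\log c,\tag{5}$$
$$\beta(u)^2\le6\ell(u),\qquad\beta(4u)\le\beta(u)+2\le3\beta(u).\tag{6}$$
So $\ell_t(x)$ is nondecreasing in $t$ and $x$, and $\ell_t(x)/x^2$ is nonincreasing in $x$. Moreover,
$$B_t(n)\ge y>0\quad\Longrightarrow\quad n\le6\ell_t(y)/y^2.\tag{7}$$
This is trivial if $n\le y^{-2}$. Otherwise $y\sqrt n\le\beta(u_t(n^{-1/2}))\le\beta(u_t(y))$, and (6) applies.

**Lemma C.1.** *Arm $k$ is pulled at most $(1+\eta_t)n_t(k)+M$ times in rounds $1,\dots,t$. In particular, at most $2n+M$ pulls of $k$ occur while its published count is at most $n$. There are at most $3MK\log^2(eMT)$ broadcasts.*

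*Proof.* After step 2, each buffer for $k$ has size at most $\eta_tn_t(k)/M$. Round $t$ adds at most $M$ pulls. This proves the first two claims.

The first round with broadcasts about $k$ has at most $M$ of them. A later round with $m\le M$ of them multiplies the count by at least $1+m\eta_T/M\ge e^{m\eta_T/(2M)}$. The count never exceeds $MT$. So there are at most $M+2M\log(MT)/\eta_T$ broadcasts about $k$. □

Pulls and broadcast times depend on the rewards only through published values. We may therefore draw each noise term when it is published. Let $S_n=S_n(k)$ be the sum of the first $n$ published noise terms of arm $k$, padded with zeros if there are fewer than $n$. Then $\exp(\zeta S_n-\zeta^2n/2)$ is a supermartingale for each real $\zeta$. For $n=n_t(k)\ge1$ we have $\xi_t(k)=S_n/n+B_t(n)$. Define
$$L_k(x)=\max\big(\{0\}\cup\{n\ge1:|S_n|\ge nx\}\big),$$
which is nonincreasing in $x$.

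**Lemma C.2.** *Let $x>0$, $t\ge1$ and $u=u_t(x)$. Then:*

*(a) $\mathbb EL_k(x)\lesssim x^{-2}$;*

*(b) $\mathbb P(\xi_t(k)\le-x)\lesssim1/(u\,\ell(u)^3)$;*

*(c) $\mathbb P(\exists n\ge1:-S_n/n\ge x+B_t(n)/2)\lesssim u^{-1/8}$.*

*Proof.* We first show that, for $m\ge1$ and $z>0$,
$$\mathbb P\big(\exists n\in[m,2m):|S_n|\ge z\sqrt n\big)\le2e(1+z)e^{-z^2/2}.\tag{8}$$
For each such $n$, some $\zeta\in\{j/\sqrt m:j=1,\dots,\lceil z\rceil\}$ lies within $1/\sqrt m$ of $z/\sqrt n$. If $S_n\ge z\sqrt n$, then
$$\zeta S_n-\zeta^2n/2\ge z^2/2-n(\zeta-z/\sqrt n)^2/2\ge z^2/2-1.$$
Ville's inequality and a union bound over $\zeta$ and the sign give (8).

Now let $m=1,2,4,\dots$, and put $\alpha=mx^2$ and $g=\max\{2\alpha,(2\alpha)^{1/4}\}$. By (5), $u_t(n^{-1/2})\ge u/g$ for $n\in[m,2m)$. In each of the three sums below, the summand is at most a constant times a positive power of $\alpha$ near zero, and decays exponentially at infinity. Since $\alpha$ doubles at each step, the sums are bounded by universal constants.

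(a) Taking $z=\sqrt\alpha$ in (8) gives $\mathbb EL_k(x)\lesssim x^{-2}\sum_m\alpha(1+\sqrt\alpha)e^{-\alpha/2}$.

(b) For $v>0$ and $s=\sqrt{2\log(1+v)}$, we have $\ell(v)\le1+s^2/2$. Hence
$$(1+\beta(v))e^{-\beta(v)^2/2}\le\frac{(2+s)e^{-s}}{1+v}\lesssim\frac1{v\,\ell(v)^3}.$$
Apply (8) with $z=\beta(u/g)+\sqrt\alpha$, and use $\ell(u)\le2\ell(u/g)\ell(g)$. The probability is
$$\lesssim\frac1{u\,\ell(u)^3}\sum_mg\,\ell(g)^3(1+\sqrt\alpha)e^{-\alpha/2}.$$

(c) Apply (8) with $z=\beta(u/g)/2+\sqrt\alpha$, and use $(1+z)e^{-z^2/2}\lesssim e^{-z^2/4}$. The probability is $\lesssim u^{-1/8}\sum_mg^{1/8}e^{-\alpha/4}$. □

### C.2 PROOF OF THEOREM 4.1 (REGRET LOWER BOUND)

All agent-specific means are zero. Since $ze^{2z}\le e^{3z}-1$, for $z\ge0$ and $w\ge1$ we have
$$ze^{2z}\gtrsim\sqrt w\quad\Longrightarrow\quad z\gtrsim\ell(w).\tag{9}$$

**Part (a).** Give each of the arms $1,\dots,F$ its own $f$ agents, who hold only that arm. This leaves $M'=M-fF\ge M/2\ge F$ agents.

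Let $p=\lfloor F/2\rfloor$. For $r\le p$, *block $r$* consists of
$$m_r=\big\lceil M'/(4\sqrt{rp})\big\rceil$$
further agents, who hold arms $2r-1$ and $2r$. This is feasible because $\sum_rm_r\le p+M'/2\le M'$. Any remaining agents hold only arm $1$. Finally, add the arms $F+1,\dots,K$ to the set of one of the $f$ agents of arm $1$.

Odd arms up to $F$ have mean $0$, arm $2r$ has mean $\pm a_r$, and arms beyond $F$ have mean $-a_1$. Every choice of signs gives an instance with profile $(a_1,\dots,a_p,\infty,\dots,\infty)$ and with the other required structural properties.

Put $w_r=\min\{M/(fr),MTa_r^2/K\}\ge1$. From $m_r\ge M/(8\sqrt{rp})$, $\sqrt{rp}\le K$ and $fp\le M$, we get
$$\min\{m_r/f,\ m_rTa_r^2\}\ge\sqrt{w_r}/8.$$

Fix $r$ and all the other signs. Let $\tau=\min\{T,\lfloor1/(fa_r^2)\rfloor\}\ge1$, so that $m_r\tau a_r^2\ge\sqrt{w_r}/16$. Let $P$ and $Q$ be the laws of the first $\tau$ rounds when arm $2r$ has mean $-a_r$ and $+a_r$, respectively. Let $N$ count the pulls of arm $2r$ by block $r$ in these rounds, and set
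$$z=a_r^2\big(\mathbb E_PN+\mathbb E_Q[m_r\tau-N]\big).$$
The regrets of block $r$ up to round $T$ in the two instances sum to at least $z/a_r$.

Only $f$ other agents hold arm $2r$. Therefore $\mathrm{KL}(P,Q)=2a_r^2(\mathbb E_PN+f\tau)\le2z+2$. The Bretagnolle–Huber inequality for $\{N\ge m_r\tau/2\}$ gives
$$z\ge\tfrac14m_r\tau a_r^2e^{-2z-2}.$$
By (9), $z\gtrsim\ell(w_r)$. Averaging over all signs, some instance has $R_T\gtrsim\sum_{r\le p}\ell(w_r)/a_r$.

For $r'\le r$ we have $w_r\le w_{r'}(a_r/a_{r'})^2$. So (5) gives $\ell(w_r)/a_r\le2\ell(w_{r'})/a_{r'}$. Since $p\ge F/3$, the first $p$ terms carry a constant fraction of the full sum.

**Part (b).** Give each of the arms $1,\dots,F-1$ its own $f$ agents. The other $m\ge M/2$ agents hold arms $F,\dots,K$. In instance $P$, arm $F$ has mean $\Delta$ and all other arms have mean $0$. For $k>F$, instance $Q_k$ raises arm $k$ to $2\Delta$.

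Let $R$ be the largest regret over these instances, and put $z=\Delta R/(K-F)$. Some arm $k>F$ has at most $z/\Delta^2$ expected pulls under $P$, so $\mathrm{KL}(P,Q_k)\le2z$. Apply the Bretagnolle–Huber inequality to the event that $k$ is pulled at least $mT/2$ times. It gives $2R\ge\frac14mT\Delta e^{-2z}$. Hence $ze^{2z}\ge MT\Delta^2/(16K)$, and (9) completes the proof. □

### C.3 PROOF OF THEOREM 4.2 (REGRET UPPER BOUND)

Lemma C.1 gives the communication bound. To bound the regret, define
$$\gamma_t(x)=\frac{x}{4\sqrt{\ell_t(x)}},$$
which is nondecreasing in $x$. Consider a pull by agent $i$ in round $t\le T$ with gap $\Delta>0$. Call it *pessimistic* if $\xi_t(k_*^{(i)})\le-\gamma_t(\Delta)$, and *regular* otherwise. We write
$$R_T=(I)+(II)+(III).$$
The three terms are the expected costs of pessimistic pulls, regular pulls of free arms, and regular pulls of the other arms. We state four lemmas as they are needed and prove them after the main argument.

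**Bounding term (I).** This is the case $x_0=\Delta_{\min}$ of the following lemma.

**Lemma C.3.** *For $x_0>0$, the expected cost of pessimistic pulls with gap at least $x_0$ is $\lesssim\int_{x_0}^\infty\rho(x)x^{-2}dx$.*

**Counting regular pulls.** The next lemma describes a single regular pull.

**Lemma C.4.** *Consider a regular pull of $k$ in round $t$ with gap $\Delta$. If $n=n_t(k)>L_k(\Delta/4)$, then*
$$n\le24\ell_t(\Delta)/\Delta^2\qquad\text{and}\qquad\xi_t(k)\ge\Delta-2/\sqrt n.$$

For $j\ge0$, let epoch $j$ be $\mathcal E_j=\{2^j,\dots,2^{j+1}-1\}$. Given an arm $k$ and $x>0$, call epoch $j$ *bad* if $2^{j+1}\le T$ and at least one of the following holds:

- (B1) $\xi_s(k)>\bar\Delta(k)+x/4$ for all $s\in\mathcal E_j$;
- (B2) $-S_m(k)/m\ge x+B_{2^j}(m)/2$ for some $m\ge1$.

Let $\theta_k(x)=\min\{T,2^{j+2}\}$, where $j$ is the last bad epoch. If no epoch is bad, let $\theta_k(x)=0$. Let $N_k(x)$ count the regular pulls of $k$ with gap at least $\bar\Delta(k)+x$.

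The next two lemmas show that these pulls depend on the horizon only through $\theta_k(x)$, and that $\theta_k(x)$ is small on average.

**Lemma C.5.** *With $y=\bar\Delta(k)+x$,*
$$N_k(x)\lesssim M+x^{-2}+L_k(x/16)+\ell_{\theta_k(x)}(y)/y^2.$$

**Lemma C.6.** *Let $A$ be a nonempty set of arms and let $\phi>0$. Suppose that, for every $A'\subseteq A$, at least $\phi|A'|$ agents own an arm in $A'$. Then*
$$\frac1{|A|}\sum_{k\in A}\mathbb E\,\ell_{\theta_k(x)}(x)\lesssim\ell\Big(\frac{MK}{\rho(x)\phi|A|}\Big)+Mx^2.$$

**Bounding term (II).** Group the pulls by their gap in $[x,2x)$, where $x\le b$ ranges over integer powers of two. Let $A$ be the set of free arms that have such a gap for some agent, and let $q=|A|$. Then $q\le\#\{r:d_r<2x\}$.

For a free arm, $y=x$ in Lemma C.5. We bound its last term in two ways: by $\theta_k(x)\le T$, and by Lemma C.6 with $\phi=f$. With Lemma C.2(a), this gives, for $q\ge1$,
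$$\begin{aligned}2x\sum_{k\in A}\mathbb EN_k(x)&\lesssim qMx+\frac qx\min\Big\{\ell_T(x),\ \ell\Big(\frac{MK}{\rho(x)fq}\Big)\Big\}\\&\le KMx+\frac1x\sum_{r:d_r<2x}G_r(x),\end{aligned}$$
where $G_r(x)=\min\{\ell_T(x),\ell(MK/(\rho(x)fr))\}$.

For $x>d_r/2$ we have $\rho(x)\ge\rho(d_r)/3$. So (5) gives
$$G_r(x)\le G_r(d_r)+\log3+2\log(2x/d_r).$$
Summing over $x$ and using $G_r\ge1$, we obtain
$$(II)\lesssim MKb+\sum_r\frac{G_r(d_r)}{d_r}.\tag{10}$$

**Bounding term (III).** Fix $k\notin\mathcal K^{\rm fr}$. Write $D=\bar\Delta(k)$ and $\lambda=\lambda_k$. Let $N$ be the total number of regular pulls of $k$, and put $x_0=D/\sqrt\lambda$. These pulls cost at most
$$(D+x_0)N+\int_{x_0}^bN_k(x)\,dx.\tag{11}$$

We first bound $N$. Suppose the last regular pull occurs in round $t$, and let $n=n_t(k)$. By Lemma C.1, $N\le(1+\eta_t)n+M$. If $n\le\max\{L_k(D/4),D^{-2}\}$, then
$$N\le2L_k(D/4)+2D^{-2}+M.$$

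Otherwise Lemma C.4 applies, because the gap of the pull is at least $D$. Since $\rho\ge1$,
$$\ell_t(D)\le\log(eMt)+\log(1+D^2)\le(1+D^2)/\eta_t.$$
The first conclusion of Lemma C.4 therefore gives $\eta_tn\le24(D^{-2}+1)$. The second conclusion, together with $n^{-1/2}<D$, gives
$$nD\le S_n+h\sqrt n,\qquad\text{where }h=\sqrt{2\lambda}+3.$$

Set $\varepsilon=1/(2\sqrt\lambda)$, $D'=(1-\varepsilon)D$ and $Z=\sup_{m\ge0}(S_m-\varepsilon Dm)$. Ville's inequality with $\zeta=2\varepsilon D$ gives $\mathbb P(Z>z)\le e^{-2\varepsilon Dz}$, so $\mathbb EZ\le\sqrt\lambda/D$. Also,
$$nD'\le Z+h\sqrt n\le Z+\frac{nD'}2+\frac{h^2}{2D'}.$$
Thus $n\le2Z/D'+h^2/D'^2$. We use $(1-\varepsilon)^{-2}\le1+6\varepsilon$ and add the bounds from the two cases. This yields
$$\mathbb EN\le\frac{2\lambda+C\sqrt\lambda}{D^2}+CM.\tag{12}$$

Next we bound the integral in (11). Let $y=D+x$ and $\theta=\theta_k(x)$. By (5),
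$$\ell_\theta(y)\le\lambda+2\log(y/D)\qquad\text{and}\qquad\ell_\theta(y)\le\ell_\theta(x)+2\log(y/x).$$
In the second bound, apply Lemma C.6 with $A=\{k\}$ and $\phi=1$, and use $\rho(x)\ge(x/y)^{3/2}\rho(D)$. Put $\Lambda=\min\{\lambda,\ell(MK/\rho(D))\}$. Lemmas C.5 and C.2(a) now give
$$\mathbb EN_k(x)\lesssim M+\frac1{x^2}+\frac{\Lambda+\log(y/D)+\log(y/x)}{y^2}.$$
The substitution $x=Ds$ shows that the last term has integral $\lesssim\Lambda/D$ over $(0,\infty)$. Hence
$$\int_{x_0}^b\mathbb EN_k(x)\,dx\lesssim Mb+\frac{\sqrt\lambda+\Lambda}{D}.$$

Combining this with (11) and (12), arm $k$ contributes at most
$$\frac{2\lambda+C\sqrt\lambda+C\Lambda}{D}+CMb$$
to $(III)$. Summing over $k$, and adding (10) and Lemma C.3, proves Theorem 4.2. It remains to prove the four lemmas.

*Proof of Lemma C.3.* A pessimistic pull by agent $i$ with gap in $[x,2x)$ requires $\xi_t(k_*^{(i)})\le-\gamma_t(x)$. Let $u=u_t(x)$. By (5), $u_t(\gamma_t(x))\ge u/(16\ell(u))$. Also $\ell(u/(16\ell(u)))\gtrsim\ell(u)$. By Lemma C.2(b), the event therefore has probability
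$$\lesssim\min\{1,\ 1/(u\,\ell(u)^2)\}.$$
This function of $u$ is nonincreasing and integrable on $(0,\infty)$. Since $u=tMx^2/\rho(x)$, its sum over $t\ge1$ is $\lesssim\rho(x)/(Mx^2)$.

Over all agents, such pulls have expected cost $\lesssim\rho(x)/x\le2\int_x^{2x}\rho(s)s^{-2}ds$. Sum this over $x=x_0,2x_0,4x_0,\dots$. □

*Proof of Lemma C.4.* Inequality (4), applied against $k_*^{(i)}$, gives $\xi_t(k)\ge\Delta-\gamma_t(\Delta)\ge3\Delta/4$. Since $|S_n|/n<\Delta/4$, we have $B_t(n)\ge\Delta/2$. Then (7) gives $n\le24\ell_t(\Delta)/\Delta^2$. This implies $\gamma_t(\Delta)\le2/\sqrt n$, which proves the second claim. □

*Proof of Lemma C.5.* Write $D=\bar\Delta(k)\ge0$, $L=L_k(x/16)$ and $\theta=\theta_k(x)$. Take a pull counted by $N_k(x)$, made in round $t$ with $n=n_t(k)$. By Lemma C.1, it suffices to show that
$$n\le\max\{729L,\ 256/x^2,\ 24\ell_\theta(y)/y^2\}.\tag{13}$$
We may assume $n>\max\{L,16/x^2\}$. Lemma C.4 then gives $n\le24\ell_t(y)/y^2$ and $\xi_t(k)\ge D+x/2$. Consequently,
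$$B_t(n)\ge D+7x/16\ge y/3.\tag{14}$$
If $t\le\theta$, then (13) holds.

Suppose that $t>\theta$. Since $n\ge1$, we have $t\ge2$, so $t\in\mathcal E_{j+1}$ for some $j\ge0$. Epoch $j$ is not bad, since otherwise $\theta\ge t$. As $2^{j+1}\le T$, both (B1) and (B2) fail for $j$.

Because (B1) fails, some $s\in\mathcal E_j$ has $\xi_s(k)\le D+x/4$. Let $m=n_s(k)$, so that $1\le m\le n$. Because (B2) fails, $S_m/m\ge-x-B_s(m)/2$. Together these imply $B_s(m)\le3y$.

Since $t\le4s$ and $n\ge m$, (6) gives
$$\sqrt n\,B_t(n)\le\sqrt m\,B_s(m)+2\le3\sqrt m\,B_s(m).\tag{15}$$
With (14), this yields $n\le729m$. So (13) holds if $m\le L$.

If $m>L$, then $B_s(m)\le D+5x/16$. The first inequality in (15) gives $B_t(n)\le B_s(m)+2/\sqrt n$. Comparing with (14), we get $x/8\le2/\sqrt n$, that is, $n\le256/x^2$. □

*Proof of Lemma C.6.* Fix $j$ with $2^{j+1}\le T$, and let $v_j=u_{2^j}(x)=2^jMx^2/\rho(x)$. Let $A_j\subseteq A$ be the random set of arms that satisfy (B1) in epoch $j$.

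By (4), in every round $s\in\mathcal E_j$, every owner of an arm in $A_j$ pulls an arm $J$ with $\xi_s(J)>x/4$. The epoch therefore contains at least $\phi|A_j|2^j$ such pulls.

Each such pull has $n_s(J)\le L_J(x/8)$ or $B_s(n_s(J))\ge x/8$. By (7) and Lemmas C.1 and C.2(a), their expected number is $\lesssim K(\ell(v_j)/x^2+M)$. Hence
$$\mathbb E|A_j|\lesssim\frac{MK}{\rho(x)\phi}\cdot\frac{\ell(v_j)+Mx^2}{v_j}.$$

Put $H=1+(1+Mx^2)MK/(\rho(x)\phi|A|)$. Draw $k$ uniformly from $A$, independently of the run. When $v_j\ge1$, the last display and Lemma C.2(c) show that epoch $j$ is bad for $k$ with probability $\lesssim Hv_j^{-1/8}$.

Let $V=u_{\theta_k(x)}(x)$. Then
$$V^{1/16}\le2\Big(1+\sum_{j:v_j\ge1}v_j^{1/16}\,\mathbf 1\{j\text{ is bad for }k\}\Big).$$
Since $v_j$ doubles with $j$, we get $\mathbb EV^{1/16}\lesssim H$. Finally, $\ell(V)\le16\ell(V^{1/16})$ and $\ell$ is concave. Jensen's inequality gives
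$$\mathbb E\ell(V)\le16\ell(CH)\lesssim\ell\Big(\frac{MK}{\rho(x)\phi|A|}\Big)+\log(1+Mx^2).$$
The lemma follows from $\log(1+Mx^2)\le Mx^2$. □

### C.4 PROOFS OF COROLLARIES 4.3 AND 4.4

Let $\rho\equiv K$, $0<\Delta\le\Delta_{\min}$ and $u=MT\Delta^2/K$. For any gap $d\ge\Delta$, (5) gives $\ell_T(d)\le\ell(u)+2\log(d/\Delta)$, and $\log(d/\Delta)/d\le1/\Delta$. Moreover,
$$\ell\Big(\frac M{fr}\Big)\le\ell\Big(\frac M{fF}\Big)+\log\frac Fr,\qquad\sum_{r\le F}\log\frac Fr\le F.$$
The integral in Theorem 4.2 is at most $K/\Delta$. Therefore
$$R_T\lesssim\frac1\Delta\Big[(K-F)\ell(u)+F\,\ell\Big(\min\Big\{u,\frac M{fF}\Big\}\Big)\Big]+MKb.\tag{16}$$

*Proof of Corollary 4.3.* For (a), substitute $\lambda_k\le\log T+1+M\bar\Delta(k)^2/K$ in Theorem 4.2, and take the second entry of each minimum. Part (b) is (16) with $F=K$.

For (c), let $x_0=\sqrt{K/(MT)}$. Pulls with gap below $x_0$ cost at most $MTx_0=\sqrt{KMT}$. By Lemma C.3, the remaining pessimistic pulls cost $\lesssim K/x_0=\sqrt{KMT}$.

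By Lemmas C.1, C.2(a) and C.4, each arm has $\lesssim M+\ell(x^2/x_0^2)/x^2$ expected regular pulls with gap in $[x,2x)$. Multiply by $2x$, and sum over arms and over $x=x_0,2x_0,\dots$ up to $b$. The total is $\lesssim MKb+K/x_0$. □

*Proof of Corollary 4.4.* (a) The upper bound is (16), because $MKb\le K/\Delta$. For the lower bound, note that $f\Delta^2\le Mb\Delta\le1$. Theorem 4.1(a) with $a_r\equiv\Delta$ gives the second term of (3) when $F\ge2$. Theorem 4.1(b) gives the first term when $K>F$, and this term dominates when $F=1$. The larger term is at least half of the sum.

(b) The assumptions give $fa_K^2\le1$ and $MTa_r^2/K\ge M/(fr)\ge1$. So the lower bound is Theorem 4.1(a).

For the upper bound, the stated $\rho$ satisfies the growth condition of Section 3. It also satisfies $\rho(d_r)\ge r$ and
$$\int_{a_1}^\infty\frac{\rho(x)}{x^2}\,dx\le\frac1{a_1}+\sum_r\frac3{a_r}.$$
Since $K\le M/f$, we have $MK/(\rho(d_r)fr)\le(M/(fr))^2$. Finally, $MKb\le K/a_K\le\sum_r1/a_r$. Theorem 4.2 now gives the claim, because $\ell(v^2)\le2\ell(v)$.

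If $\rho\equiv1$ and $M\ge fK^2$, then $MK/(fr)\le(M/(fr))^2$ and the integral is at most $1/a_1$. The same bound follows. □
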